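# THE GUARANTEED SHARE OF DEPENDENCE HEADROOM IN MULTI-DRAFT SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependent proposals can lift multi-draft acceptance above the IID ceiling while every slot keeps the draft marginal. Stratified proposals were recently measured to close 85–92% of the gap between that ceiling and a target-aware oracle. We determine the share of this gap that a target-blind, same-marginal law can *guarantee* for every target at one decoding position. With $n\ge2$ candidates and the worst draft on $K$ tokens, the optimal share is asymptotic to $n/(2K)$ for $n\le\sqrt K$ and to $1/\sqrt K-1/(2n)$ for $n\ge\sqrt K$, uniformly in $n$ as $K\to\infty$. At $n=4$ and $K=100$, it is below 2.04%. For each individual draft, a scalar fixed-point equation gives the optimal share within absolute constant factors. We also obtain the sharp constant when an explicit regularity parameter tends to zero. A new proposal law, *Leveled*, attains these asymptotic and constant-factor bounds with an exact verifier. Preserving marginals is asymptotically free in the worst case for $n\le\sqrt K$, but costs a factor asymptotic to $n/(2\sqrt K)$ for $\sqrt K\ll n\ll K$.

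## 1 INTRODUCTION

In speculative decoding, a small model proposes tokens and a verifier converts them into exact samples from a larger one (Leviathan et al., 2023). With several candidates per position, the best acceptance probability depends on their joint law (Sun et al., 2023; Hu et al., 2025). That law must be chosen before the target distribution is known. How much can its dependence structure be guaranteed to gain?

Anonymous (2026) supply a scale for this question. At one end is the optimal acceptance of independent and identically distributed (IID) proposals. At the other is their *Marginal Oracle*, which keeps the draft marginal in every slot but may look at the target. Their *Stratified* law never falls below the first endpoint. On language-model states with four candidates and top-100 drafts, it covers 85–92% of the distance to the second. They prove no positive lower bound on this fraction and leave the optimization of the proposal law open.

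We solve the worst-case version of that optimization to leading order. The optimal guarantee is positive but small. On $K$ draft tokens, it grows linearly with the candidate count until $n=\sqrt K$. All further candidates together improve it by only a factor of about two.

The upper bounds hide the target on a random subset that receives one proposal in expectation. A water-filling problem identifies the best way to choose this subset. The matching construction groups tokens of similar probability, samples without replacement inside each group, and stratifies what remains.

**Our contributions.** All results concern one position, $n\ge2$ candidates, and guarantees over all targets.

- **A limit for every blind same-marginal law.** We give an upper bound for each draft (Theorem 3) and a finite example with capture below 2.04% (Proposition 2).
- **A matching construction.** Leveled is optimal within absolute constants for every draft, and asymptotically optimal under a regularity condition (Theorems 4–5).
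- **The worst-case frontier.** We find the sharp asymptotic dependence on $n$ and $K$ (Theorem 6) and, for $n=o(K)$, the cost of preserving marginals (Theorem 7).

## 2 GUARANTEED CAPTURE AS A COVERAGE PROBLEM

Let $p$ and $q$ be the target and draft laws on a finite alphabet. A *blind* law $\mathcal Q$ for the pool $(X_1,\dots,X_n)$ may depend on $q$ but not on $p$. It is *same-marginal* if every $X_r$ has law $q$. Let $m_{\mathcal Q}(S)$ be the probability that the pool contains no token of $S$. Throughout, we write

$$x_i=nq_i,\qquad t=q(S),\qquad s=nt,\qquad b(s)=(1-s/n)^n,\qquad g(s)=b(s)-(1-s)_+ .$$

We call $x_i$ the *weight* of token $i$. The symbol $C_0$ and all implicit constants are absolute.

Let $\alpha^*(p,\mathcal Q)$ be the largest probability that an output $Y\sim p$ belongs to the pool. The min-cut formula (Hu et al., 2025; Anonymous, 2026, Lemma 5) states that

$$\alpha^*(p,\mathcal Q)=\min_S\{2-p(S)-m_{\mathcal Q}(S)\}.\tag{1}$$

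The IID ceiling $\alpha_{\rm iid}$ is the case $m_{\mathcal Q}(S)=b(s)$. The Marginal Oracle has value (Anonymous, 2026, Proposition 4)

$$\alpha_{\rm or}=\sum_i\min(p_i,x_i)=\min_S\{2-p(S)-(1-s)_+\}.\tag{2}$$

The second form follows from $\sum_i\min(p_i,x_i)=\min_S\{1-p(S)+s\}$, because sets with $s>1$ never improve on the empty set.

For $\eta\in[0,1]$, say that $\mathcal Q$ *guarantees* $\eta$ if

$$\alpha^*(p,\mathcal Q)-\alpha_{\rm iid}\ \ge\ \eta\,(\alpha_{\rm or}-\alpha_{\rm iid})\qquad\text{for every }p.$$

Let $\eta(q,n)$ be the largest guarantee of a blind same-marginal law. Let $\eta^*(K,n)$ be its infimum over drafts supported on at most $K$ tokens.

**Lemma 1 (Subset criterion).** *A blind law guarantees $\eta$ if and only if $b(s)-m_{\mathcal Q}(S)\ge\eta\, g(s)$ for every $S$. Moreover, $0\le g(s)\le\min(1,s)^2\,b(s)$.*

*Proof.* The condition reads $m_{\mathcal Q}(S)\le(1-\eta)b(s)+\eta(1-s)_+$. By (1) and (2), it implies $\alpha^*\ge(1-\eta)\alpha_{\rm iid}+\eta\alpha_{\rm or}$.

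Conversely, the condition is trivial when $t=0$. For $t>0$, take $p=q(\cdot\mid S)$. Then $\alpha_{\rm or}=\min(1,s)$ and $\alpha^*\le1-m_{\mathcal Q}(S)$. A cut $T$ with $u=q(T\cap S)$ has IID value at least $2-u/t-(1-u)^n$. This is concave on $[0,t]$, so checking the endpoints gives $\alpha_{\rm iid}=1-b(s)$. The condition follows.

Bernoulli's inequality gives $g\ge0$. For $s\le1$, multiplying $(1+s)b(s)\le1$ by $1-s$ gives $g\le s^2b$. For $s\ge1$, we have $g=b$. □

**Proposition 2 (A finite obstruction).** *Let $n$ divide $K$, let $q$ be uniform on $K$ tokens, and let $p$ be uniform on a uniformly random set of $K/n$ of them. Every blind law satisfies*

$$\frac{\mathbb E[\alpha^*-\alpha_{\rm iid}]}{\mathbb E[\alpha_{\rm or}-\alpha_{\rm iid}]}\ \le\ 1-\frac{\binom{K-K/n}{n}}{\binom Kn\,(1-1/n)^n}.\tag{3}$$

*Proof.* Here $\alpha_{\rm or}=1$ and $\alpha_{\rm iid}=1-b(1)$. The random set avoids any fixed pool with probability at least $\binom{K-K/n}{n}/\binom Kn$. □

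The left side of (3) is the capture statistic of Anonymous (2026). At $n=4$ and $K=100$, the right side is less than $0.0204$.

**A fixed order can guarantee nothing.** Suppose that $q$ is uniform and $n^2$ divides $K$. For any fixed token order, let $S$ contain $K/n^2$ tokens from each of Stratified's $n$ strata. The miss probability is exactly $b(1)$, while $g(1)\ge1/4$. Stratified therefore guarantees only $\eta=0$ on this draft.

## 3 BOUNDING WHAT DEPENDENCE CAN GUARANTEE

Put each token $i$ into $S$ independently with probability $\theta_i$, normalized so that $\mathbb Es=1$. A proposal law can exploit this set in two ways. If $\theta$ is uneven, stratification helps. If the chosen tokens are heavy, avoiding repeats helps. The following program balances the two effects.

**A water-filling value.** For a cap $W\in(0,\infty]$, put $y_i=\min(x_i,W)$. With sums over the support of $q$, define

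$$\Lambda_W=\frac12\min\Big\{\sum_ix_i(\theta_i-1/n)^2+\sum_ix_iy_i\theta_i\ :\ \theta\ge0,\ \sum_ix_i\theta_i=1\Big\}.\tag{4}$$

Substituting the probability vector $\mu_i=x_i\theta_i$ gives the uncapped value

$$\Lambda:=\Lambda_\infty=\frac12\min_\mu\Big\{\frac{\chi^2(\mu\|q)}n+n\langle\mu,q\rangle\Big\}.$$

The equation $\Lambda_W=W^2$ has a unique positive solution, denoted $W_\circ$ (Lemma 8).

**Theorem 3 (Upper bounds for every draft).** *For every $q$ and $n\ge2$,*

$$\eta(q,n)\le\Lambda+C_0\Lambda^{4/3}\qquad\text{and}\qquad\eta(q,n)\le C_0W_\circ^2 .$$

Appendix A gives the proof. The next section constructs a law that meets these bounds.

## 4 ATTAINING THE BOUNDS THROUGH LEVELED PROPOSALS

### 4.1 The construction

Fix an integer $k\ge2$ and a number $\lambda>0$. Set

$$\varepsilon=1/k,\qquad W=\varepsilon^3\sqrt\lambda,\qquad M=\max\{n,\lceil\lambda^{-1/2}\rceil\},\qquad\gamma=n/M.\tag{5}$$

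Leveled divides the total weight $n$ among $M$ *cells* of weight $\gamma$. It draws a token for each cell and keeps $n$ of the cells.

**Algorithm 1** Leveled proposals

1. **Pieces.** A token with $x_i<W$ is one piece. Split every other token into $\lfloor x_i/W\rfloor$ equal pieces.
2. **Levels.** Put $\ell_j=2W(1+\varepsilon)^{-j}$. A piece has level $j\ge1$ if its weight lies in $[\ell_j,\ell_{j-1})$. Put $D_j=\lceil k\gamma/\ell_j\rceil$ and $w_j=k\gamma/D_j$.
3. **Blocks.** Form as many disjoint groups of $D_j$ level-$j$ pieces as possible. Cut each grouped piece into an *atom* of weight $w_j$ and a *trimming*. The atoms of one group form a *block*, which owns $k$ cells.
4. **Intervals.** Lay the remaining weight on a line in order of increasing $j$. Within a level, place ungrouped pieces before trimmings. Cut the line into intervals of length $\gamma$, each of which is one cell.
5. **Draws.** Independently, fill each block's cells with a uniform ordered sample of $k$ distinct atoms, and fill each interval cell with the token at a uniform point.
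6. **Output.** Return the tokens in a uniform ordered sample of $n$ distinct cells.

**Theorem 4 (Leveled guarantee).** *If $\Lambda_W\ge\lambda$ for the cap in (5), then Leveled is a blind same-marginal law that guarantees $(1-C_0/k)_+\lambda$. For rational $p,q,\sqrt\lambda$, sampling and exact optimal verification take expected time polynomial in $n$, $1/\lambda$, and the input length.*

Blocks supply the second term of (4), and sampling cells without replacement controls the first. The number of candidates in any subset has a real-rooted generating polynomial. This converts a reduction in its variance into a reduction in miss probability, with the sharp constant. Appendix B gives the proof.

### 4.2 The optimal share for a given draft

**Theorem 5 (Characterization).** *For every $q$ and $n\ge2$,*

$$\boxed{\,W_\circ^2/C_0\ \le\ \eta(q,n)\ \le\ C_0W_\circ^2\,}$$

*Moreover, with $\delta=\sqrt\Lambda+\min(1/n,\max_ix_i)/\sqrt\Lambda$,*

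$$(1-C_0\delta^{1/3})\,\Lambda\ \le\ \eta(q,n)\ \le\ (1+C_0\Lambda^{1/3})\,\Lambda .$$

*In particular, $\eta(q,n)/\Lambda\to1$ whenever $\delta\to0$.*

*Proof.* Theorem 3 gives both upper bounds. For the first lower bound, fix $k$ so that the factor in Theorem 4 is at least $1/2$, and take $\lambda=\varepsilon^6W_\circ^2$. Then $W=\varepsilon^6W_\circ$, and Lemma 8(b) gives $\Lambda_W\ge\varepsilon^6\Lambda_{W_\circ}=\lambda$.

For the second, we may assume $\delta\le1/32$. Take $\lambda=\Lambda$ and $k=\lfloor(4\delta)^{-1/3}\rfloor$. Then $W\ge4\Lambda+4\min(1/n,\max_ix_i)$, so $\Lambda_W=\Lambda$ by Lemma 8(c). Apply Theorem 4. □

## 5 THE WORST-CASE DEPENDENCE FRONTIER

Define

$$\psi(K,n)=\begin{cases}\dfrac n{2K},&n\le\sqrt K,\\[2mm]\dfrac1{\sqrt K}-\dfrac1{2n},&n\ge\sqrt K.\end{cases}$$

**Theorem 6 (Sharp minimax share).** *As $K\to\infty$, uniformly over $n\ge2$,*

$$\boxed{\,\eta^*(K,n)=\big(1+O(K^{-1/12})\big)\,\psi(K,n)\,}$$

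*For $n=2$ and every even $K$, the exact value is $1/(K-1)$.*

**The hardest draft changes.** Up to $n=\sqrt K$, the uniform draft is asymptotically hardest. Beyond that point, an asymptotically hardest draft has one dominant token and a flat tail. The tail receives about $\sqrt K$ proposals in expectation, and the marginal constraint assigns all remaining proposals to the dominant token.

The saturation is caused by that constraint. Define $\eta^{\rm free}(K,n)$ like $\eta^*(K,n)$, with the same two endpoints, but allow every blind law.

**Theorem 7 (The cost of preserving marginals).** *For every draft on at most $K$ tokens, successive sampling without replacement guarantees $(n-1)/(2K+n-1)$. If $n/K\to0$, then $\eta^{\rm free}(K,n)=(1+o(1))\,n/(2K)$.*

Thus $\eta^{\rm free}/\eta^*\to1$ for $n\le\sqrt K$, whereas $\eta^{\rm free}/\eta^*\sim n/(2\sqrt K)$ for $\sqrt K\ll n\ll K$. Appendix C proves both theorems.

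## 6 RELATED WORK

**Verification and proposal design.** Sun et al. (2023), Khisti et al. (2025), Hu et al. (2025), and Thomas & Pal (2026) study optimal verification for a given proposal law. Chen et al. (2026) find the optimal sequential verifier for IID candidates. Jeon et al. (2024) draft without replacement. Our closest predecessor is Anonymous (2026), from whom we take the oracle, the capture statistic, and the interval stratification in Step 4. Their coverage theorem establishes $\eta=0$ in our terminology.

**Unequal-probability sampling.** Hartley & Rao (1962) compute the asymptotic variance reduction of a particular design over sampling with replacement. Our two-candidate result uses the design of Brewer (1963) and Durbin (1967). Srinivasan (2001) gives marginal-preserving rounding with negative correlation, and Feige et al. (2016) study rounding that cannot see its objective. We optimize the improvement over IID across all designs and all subsets. We are not aware of an earlier determination of this quantity.

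**Probabilistic tools.** Comparing Bernoulli sums with a binomial goes back to Hoeffding (1956). Real-rootedness of sampling counts is a standard tool (Vatutin & Mikhailov, 1982; Borcea et al., 2009). The extremality of uniform coupon collecting is also known (Anceaume et al., 2015). We include proofs of the forms we need.

## 7 LIMITATIONS

Our bounds concern worst-case targets at a single position. They are consistent with the measured 85–92%, and show that such figures depend on the structure of the evaluated drafts and targets. Leveled need not beat Stratified on a given target. Its verifier is polynomial rather than near-linear, its error terms are not optimized, and we report no experiments. For an individual draft with $\delta$ bounded away from zero, we determine the share only up to constants.

## 8 CONCLUSION

A water-filling problem governs the share of dependence headroom that blind same-marginal proposals can guarantee. Leveled attains the worst-case share to leading order. That share never exceeds $(1+o(1))/\sqrt K$, whatever the number of candidates. Larger guarantees require assumptions on the draft or target, or a change of marginals.

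## A WATER-FILLING AND THE UPPER BOUNDS

**Proof outline.** We first record the structure of (4). We then average Lemma 1 over random subsets, chosen independently of the pool.

### A.1 The minimizer

**Lemma 8 (Water-filling).**

*(a) The minimizer of (4) is $\theta_i=(\tau-y_i)_+/2$, where $2/n\le\tau\le2/n+4\Lambda_W$. Hence $1/n-y_i/2\le\theta_i\le1/n+2\Lambda_W$.*

*(b) $\Lambda_W$ is nondecreasing in $W$, and $\Lambda_W/W$ is nonincreasing and at most $1/2$. The equation $\Lambda_W=W^2$ has a unique positive solution.*

*(c) If $W\ge\min\{\max_ix_i,\ 2/n+4\Lambda_W\}$, then $\Lambda_W=\Lambda$.*

*Proof.* The KKT conditions give the form of $\theta$. Let $A$ and $B$ be the two sums in (4), so that $A+B=2\Lambda_W$. Whenever $\theta_i>0$, we have $\tau=2\theta_i+y_i$. Multiplying by $x_i\theta_i$ and summing gives $\tau=2/n+2A+B$, which proves (a).

As a minimum of nonnegative, nondecreasing, concave functions of $W$, the value $\Lambda_W$ has the same properties. Taking $\theta\equiv1/n$ gives $\Lambda_W\le W/2$, with equality for $W\le\min_ix_i$. Thus $\Lambda_W/W^2$ decreases strictly and continuously from $\infty$ to $0$, which proves (b).

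Under (c), either no weight exceeds $W$, or $W\ge\tau$ and $\theta$ vanishes on all weights exceeding $W$. Removing the cap then leaves the objective at $\theta$ unchanged. □

On $[0,n]$, we have $0\le b''\le1$ and $|b'''|\le1$, and $g$ is 1-Lipschitz. Also $g(1)=b(1)\ge1/4$ and $-b'(1)=b''(1)=b(1)/(1-1/n)$. If $\mathcal Q$ guarantees $\eta$, then Lemma 1 gives, for every random $S$,

$$\eta\,\big(b(1)-\mathbb E|s-1|\big)\le\mathbb Eb(s)-\mathbb Em_{\mathcal Q}(S).\tag{6}$$

### A.2 The first bound of Theorem 3

We may assume $\Lambda\le1/200$, since $\eta\le1$. Let $\theta,A,B$ be as above with $W=\infty$. Lemma 8(a) gives $\theta_i\le3/4$.

**Step 1: bound the deviations of $\theta$.** Put $d=\max_i(1/n-\theta_i)\ge0$. A token attaining $d$ has $x_i\ge2d$ by Lemma 8(a). Therefore $2d^3\le A\le2\Lambda$, so $d\le\Lambda^{1/3}$. Every token with $\theta_i>0$ satisfies

$$x_i=\tau-2\theta_i\le4\Lambda+2d=O(\Lambda^{1/3}).\tag{7}$$

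We also claim that $A/n=O(\Lambda^{4/3})$. If $d>1/(2n)$, then $A/n\le2dA$. Otherwise every $\theta_i$ is at least $1/(2n)$, so $\theta_i=(\tau-x_i)/2$ and $\sum_ix_i^2\le2nB$. Using $\sum_ix_i(\theta_i-1/n)=0$, we get

$$A=\tfrac12\sum_ix_i^2(1/n-\theta_i)\le dnB .$$

The claim follows in both cases.

**Step 2: bound the miss probability from below.** Include token $i$ in $S$ independently with probability $\theta_i$. A fixed pool is missed with probability at least $\prod_r(1-\theta_{X_r})$. Jensen's inequality and the slot marginals give

$$\mathbb Em_{\mathcal Q}(S)\ge\exp\Big(\sum_ix_i\log(1-\theta_i)\Big)\ge b(1)\exp\Big(-\frac A{2(1-1/n-2\Lambda)^2}\Big).$$

The second inequality is Taylor's theorem at $1/n$, where the linear terms cancel. By Step 1,

$$\mathbb Em_{\mathcal Q}(S)\ge b(1)(1-A/2)-O(\Lambda^{4/3}).\tag{8}$$

**Step 3: compare with IID.** We have $\mathbb Es=1$ and

$$v:=\operatorname{Var}s=\sum_ix_i^2\theta_i(1-\theta_i)\le(1-1/n+d)B,\qquad v\le2\Lambda .$$

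Independence and (7) give $\mathbb E(s-1)^4\le3v^2+O(\Lambda^{2/3})v$. Cauchy–Schwarz then gives $\mathbb E|s-1|^3=O(\Lambda^{4/3})$. Expanding $b$ at $1$ yields

$$\mathbb Eb(s)\le b(1)(1+B/2)+O(\Lambda^{4/3}).$$

Together with (6) and (8), this gives $\eta\,(b(1)-\sqrt{2\Lambda})\le b(1)\Lambda+O(\Lambda^{4/3})$, as required. □

### A.3 The second bound of Theorem 3

Write $W=W_\circ$. We may assume $W\le1/40$.

**Case 1: $W\ge1/n$.** Lemma 8(b) gives $\Lambda_{4W}\le4W^2$, so $2/n+4\Lambda_{4W}\le4W$. By Lemma 8(c), $\Lambda=\Lambda_{4W}\le4W^2$. The first bound now applies.

**Case 2: $W<1/n$.** The capped minimizer has $\theta_i\ge1/(2n)$, so $\sum_ix_iy_i\le4nW^2$. For $U=\{i:x_i>W\}$, it follows that

$$q(U)\le4W,\qquad\sum_{i\notin U}x_i^2\le4nW^2 .$$

Include each token outside $U$ in $S$ independently with probability $1/n$. Then $\mathbb Es=1-q(U)$ and $\mathbb E(s-1)^2\le20W^2$. Let $N_U$ count the slots that lie in $U$. Bernoulli's inequality gives

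$$\mathbb Em_{\mathcal Q}(S)\ge\mathbb E(1-1/n)^{n-N_U}\ge b(1)\Big(1+\frac{nq(U)}{n-1}\Big).$$

The right side equals $b(1)+b'(1)(\mathbb Es-1)$, which is at least $\mathbb Eb(s)-10W^2$. By (6), $\eta\,(1/4-\sqrt{20}\,W)\le10W^2$. Hence $\eta\le80W^2$. □

## B ANALYSIS OF LEVELED PROPOSALS

**Proof outline.** We check the construction, reduce the miss probability to a variance, and bound that variance using (4). The last subsection supplies the verifier.

### B.1 Validity and marginals

The hypothesis gives $\lambda\le\Lambda_W\le W/2$, so $\sqrt\lambda\le\varepsilon^3/2$. Put $\kappa=(n-1)/(M-1)$. From (5),

$$1/M\le\sqrt\lambda,\qquad\gamma\ge\kappa\ge\sqrt\lambda,\qquad\kappa/\gamma\ge1-1/n\ge1/2.\tag{9}$$

Every piece of token $i$ has weight in $[y_i,2W)$. Since $\gamma\ge2W$, we have $k\gamma/\ell_j\ge k$. Thus $D_j\ge k$ and $\ell_j/(1+\varepsilon)\le w_j\le\ell_j$. A level-$j$ piece therefore has weight in $[w_j,(1+3\varepsilon)w_j]$. Its trimming, if it has one, weighs at most $3\varepsilon w_j$. The ungrouped pieces of one level weigh at most $3k\gamma$ in total.

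Each block weighs $k\gamma$ and the total weight is $M\gamma$. The line in Step 4 thus divides into whole cells, and there are $M$ cells in all. If $a_c$ is the law of the token in cell $c$, then

$$\sum_c\gamma a_{ci}=x_i.\tag{10}$$

Each output slot is a uniform cell, so it has law $q$.

Sets with $t\in\{0,1\}$ satisfy the criterion of Lemma 1 trivially. Fix $S$ with $0<t<1$, and let $N$ count the output slots in $S$. The reduction in the variance of $N$ relative to IID is

$$\Delta=n(n-1)t^2-\mathbb E[N(N-1)].$$

### B.2 From variance to miss probability

**Lemma 9.** *The number $Z=\Delta/(1-t)^2$ is nonnegative, and*

$$m_{\mathcal Q}(S)\le b(s)\exp\Big(-\frac Z{2(1+\sqrt Z)}\Big).$$

*Proof.* **Step 1: establish real roots.** To a random list of fixed length $L$, with $N'$ entries in $S$, attach the polynomial $P(u)=\mathbb E[u^{L-N'}(u-1)^{N'}]$. Concatenating independent lists multiplies their polynomials. Deleting a uniform entry replaces $P$ by $P'/L$. Both operations preserve the property that all roots lie in $[0,1]$, the second by Rolle's theorem.

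Deterministic lists and single random tokens have this property. Up to order, Leveled is built from such lists by these two operations. Its polynomial is therefore $\prod_{r=1}^n(u-\xi_r)$ with every $\xi_r\in[0,1]$.

**Step 2: compare coefficients.** We have $\sum_r\xi_r=nt$ and $\sum_{r\ne r'}\xi_r\xi_{r'}=\mathbb E[N(N-1)]$. Hence the numbers $z_r=(t-\xi_r)/(1-t)\ge-1$ satisfy $\sum_rz_r=0$ and $\sum_rz_r^2=Z$. Moreover,

$$m_{\mathcal Q}(S)=P(1)=b(s)\prod_r(1+z_r).$$

If some $z_r=-1$, the claim is immediate. Otherwise, sum the inequality

$$z-\log(1+z)=\int_0^z\frac u{1+u}\,du\ge\frac{z^2}{2(1+|z|)}$$

over the $z_r$, and use $|z_r|\le\sqrt Z$. □

### B.3 The variance reduction

**Lemma 10.** *With $h=\min(1,s)(1-t)$, we have $\Delta\ge(1-O(\varepsilon))\,2\lambda h^2$.*

*Proof.* Since $\Delta\ge0$, we may assume that $\varepsilon$ is small. Put $\varphi_c=a_c(S)$ and $\bar y_c=\sum_ia_{ci}y_i$. For a block cell, let $w_c$ be its atom weight and $D_c$ its block size. Define

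$$A=\sum_c\gamma(\varphi_c-t)^2,\qquad B=\sum_c\gamma\bar y_c\varphi_c,$$

$$B'=\sum_{\text{block cells}}\gamma w_c\varphi_c,\qquad G=\sum_{\text{block cells}}\gamma w_c\varphi_c(1-\varphi_c).$$

**Step 1: compute the variance reduction.** Two cells of one block both hit $S$ with probability $\varphi_c^2-\varphi_c(1-\varphi_c)/(D_c-1)$. All other pairs are independent. Each pair is kept with probability $\gamma\kappa$, and $\sum_c\varphi_c=Mt$. Therefore

$$\Delta=\gamma\kappa\Big[\sum_c(\varphi_c-t)^2+\sum_{\text{block cells}}\frac{k-1}{D_c-1}\varphi_c(1-\varphi_c)\Big].$$

Since $(k-1)/D_c=(1-\varepsilon)w_c/\gamma$, (9) gives

$$\Delta\ge\kappa A+(1-\varepsilon)(1-1/n)G.\tag{11}$$

If $\kappa A\ge2\lambda h^2$, we are done. From now on, assume

$$A\le2\lambda h^2/\kappa,\qquad\text{so that}\qquad\gamma A\le4\lambda s^2.\tag{12}$$

**Step 2: compare $G$ with $B'$.** Cauchy–Schwarz and $w_c\varphi_c\le2W$ give

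$$(1-t)B'-G=\sum_{\text{block cells}}\gamma w_c\varphi_c(\varphi_c-t)\le\sqrt{2WB'A}.$$

Use (12), $W/\kappa\le\varepsilon^3$, and $h^2\le s(1-t)^2$. The right side is then at most $2\varepsilon(1-t)\sqrt{\lambda sB'}\le\varepsilon(1-t)(\lambda s+B')$. Thus

$$G\ge(1-t)\big[(1-\varepsilon)B'-\varepsilon\lambda s\big].\tag{13}$$

**Step 3: compare $B'$ with $B$.** Call an interval cell *clean* if it consists only of trimmings from one level. Call all other interval cells *exceptional*.

A block cell or clean cell of level $j$ has $\bar y_c\le(1+3\varepsilon)w_j$. At each level, the weight of $S$ in trimmings is at most $3\varepsilon$ times its weight in atoms. Block cells and clean cells therefore contribute at most $(1+3\varepsilon)^2B'$ to $B$.

Assign each exceptional cell to the smallest level $j$ that it meets in positive length. Then $\bar y_c\le\ell_{j-1}$. The cell either meets the ungrouped pieces of level $j$ or straddles the right end of that level. Hence at most $3k+2$ cells are assigned to $j$. Since $\sum_{j\ge1}\ell_{j-1}=2W(k+1)$ and $\bar y_c\le W$,

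$$\sum_{\rm exc}\bar y_c=O(k^2W),\qquad\sum_{\rm exc}\bar y_c^2=O(k^2W^2).$$

By Cauchy–Schwarz, (9), and (12), the exceptional cells contribute at most

$$t\gamma\sum_{\rm exc}\bar y_c+\Big(\gamma A\sum_{\rm exc}\bar y_c^2\Big)^{1/2}=O\big(sk^2W/M+skW\sqrt\lambda\big)=O(\varepsilon\lambda s).$$

Consequently,

$$B\le(1+3\varepsilon)^2B'+O(\varepsilon\lambda s).\tag{14}$$

**Step 4: normalize.** We have $h\le s$ and $h^2\le(1-1/n)s(1-t)$. For $s\ge1$, the latter follows from $1-t\le1-1/n$. For $s\le1$, it follows from $s(1-s/n)\le1-1/n$, which holds because $n\ge2$. Combining (11), (13), and (14) gives

$$\frac\Delta{h^2}\ge\frac{\kappa A}{s^2}+\frac{(1-\varepsilon)G}{s(1-t)}\ge(1-O(\varepsilon))\Big(\frac{\kappa A}{s^2}+\frac Bs\Big)-O(\varepsilon\lambda).\tag{15}$$

**Step 5: apply the water-filling bound.** First suppose $M=n$, so that $\kappa=1$. Put

$$\theta_i=\frac1{sx_i}\sum_c\gamma a_{ci}\varphi_c .$$

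This vector is feasible in (4). By (10) and Jensen's inequality, its first sum is at most $A/s^2$. Its second sum equals $B/s$. Hence $A/s^2+B/s\ge2\Lambda_W\ge2\lambda$.

Now suppose $M>n$, so that $MW\le2\varepsilon^3$. Taking $\theta\equiv1/n$ in (4) shows that $\beta:=\sum_ix_iy_i/n\ge2\lambda$. By (10), $\sum_c\gamma\bar y_c=n\beta$. By (12), $nA\le4M\lambda s^2\le2M\beta s^2$. Therefore

$$B=s\beta+\sum_c\gamma\bar y_c(\varphi_c-t)\ge s\beta-\sqrt{Wn\beta A}\ge s\beta\big(1-\sqrt{2MW}\big)\ge(1-2\varepsilon)\,2\lambda s.$$

In both cases, (15) proves the lemma. □

### B.4 The guarantee and an exact verifier

**The guarantee.** Lemma 10 gives $Z\ge(1-O(\varepsilon))\,2\lambda\min(1,s)^2$. The function $Z/(1+\sqrt Z)$ is increasing, and $\sqrt{2\lambda}\le\varepsilon$. For small $\varepsilon$, Lemma 9 and $1-e^{-u}\ge u-u^2$ therefore give

$$b(s)-m_{\mathcal Q}(S)\ge(1-O(\varepsilon))\,\lambda\min(1,s)^2\,b(s).$$

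For every $\varepsilon$, Lemma 9 gives $m_{\mathcal Q}(S)\le b(s)$. Lemma 1 now proves the guarantee in Theorem 4.

**The verifier.** There are at most $|\operatorname{supp}q|+n/(2\lambda)$ pieces, $k\le\lambda^{-1/6}$, and all occupied levels have polynomially bounded index. The construction thus has polynomial size and bit length. The products and derivatives in Lemma 9 evaluate $m_{\mathcal Q}(S)$ exactly in polynomial time.

The coverage function $1-m_{\mathcal Q}$ is submodular. Given an evaluation oracle, one can solve linear programs over its base polytope in polynomial time. One can also write any rational point of that polytope as a convex combination of greedy vertices (Grötschel et al., 1988, Chapters 6 and 10). The greedy vertex of a token order is the law of the earliest pool member in that order.

Compute a base $\rho$ minimizing $\mathrm{TV}(p,\rho)$, and realize it by drawing an order from such a decomposition. Then apply the correction of Khisti et al. (2025): keep the selected token $i$ with probability $\min(1,p_i/\rho_i)$, and otherwise sample proportionally to $(p-\rho)_+$. The output has law $p$ and lies in the pool with probability at least $1-\mathrm{TV}(p,\rho)$.

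In an optimal coupling, select $Y$ when it lies in the pool and any candidate otherwise. This selector's law is a base within distance $1-\alpha^*$ of $p$. The verifier therefore attains $\alpha^*(p,\mathcal Q)$, which completes Theorem 4. □

## C THE WORST DRAFT

**Proof outline.** A tangent-line inequality bounds (4) below on $K$ tokens, and two explicit drafts show that the bound is asymptotically tight. We then treat two candidates and unrestricted marginals.

### C.1 The asymptotic part of Theorem 6

Write $\psi=\psi(K,n)$, and note that $\psi\le K^{-1/2}$.

**Step 1: show that $\Lambda_W\ge\psi$ whenever $W\ge6\psi$.** Put

$$r=\max(1/n,K^{-1/2}),\qquad\nu=r^2-1/K,\qquad\sigma=2r+\frac1{Kr}.$$

Checking the two regimes gives $2r-\nu n-1/n=2\psi$ and $1/(Kr)\le2\psi$. Let $\theta$ minimize (4), and put $\mu_i=x_i\theta_i$. Then

$$2\Lambda_W+1/n+\nu n=\sum_i\big(\mu_i^2/x_i+\mu_iy_i+\nu x_i\big).\tag{16}$$

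If $x_i\le W$, the $i$th summand is at least $2\mu_i\sqrt{\mu_i+\nu}$ by the arithmetic–geometric mean inequality. This convex function of $\mu_i$ lies above its tangent at $1/K$, which is $\sigma\mu_i-1/(K^2r)$.

If $x_i>W$, the summand is at least $(2\sqrt\nu+W)\mu_i$. This is at least $\sigma\mu_i$, because $r-\sqrt\nu\le1/(Kr)$ and $W\ge3/(Kr)$.

There are at most $K$ summands, so (16) is at least $\sigma-1/(Kr)=2r$. Hence $\Lambda_W\ge\psi$.

**Step 2: apply Leveled.** Take $\lambda=\psi$ and $k=\lfloor(36\psi)^{-1/6}\rfloor$, which is at least $2$ for large $K$. Then $W\ge6\psi$ and $1/k=O(K^{-1/12})$. Theorem 4 gives the lower bound.

**Step 3: exhibit hard drafts.** For $n\le\sqrt K$, the uniform draft has $\Lambda=n/(2K)$. For $n>\sqrt K$, give $K-1$ tokens weight $K^{-1/2}$ and give the last token the remaining weight. Taking $\mu$ uniform on the first $K-1$ tokens yields

$$2\Lambda\le\frac{\sqrt K}{K-1}+\frac1{\sqrt K}-\frac1n=2\psi\,(1+O(1/K)).$$

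In both cases, Theorem 3 gives $\eta^*(K,n)\le(1+O(K^{-1/6}))\psi$. □

### C.2 Two candidates

For even $K$, the right side of (3) equals $1/(K-1)$. It remains to attain this share for every draft.

If some $q_i\ge1/2$, put $i$ in one slot, draw the other from $2q-\mathbf 1_{\{i\}}$, and shuffle the slots. Every miss probability is then $(1-s)_+$, so the law guarantees $1$.

Otherwise $K>2$. Put $u_i=1/(1-2q_i)$, $\Gamma_T=\sum_{i\in T}q_i^2u_i$, and $\Gamma=\sum_iq_i^2u_i$. The Brewer–Durbin design is

$$\mathbb P(X_1=i,X_2=j)=\frac{q_iq_j(u_i+u_j)}{2(1+\Gamma)}\qquad(i\ne j).$$

The identity $u_i=1+2q_iu_i$ shows that both marginals equal $q$. It also gives, for the complement $T$ of $S$,

$$m_{\mathcal Q}(S)=\frac{(1-t)^2+(1-s)\Gamma_T}{1+\Gamma}\le\frac{b(s)+\Gamma(1-s)_+}{1+\Gamma}.$$

By Lemma 1, the law guarantees $\Gamma/(1+\Gamma)$. Convexity of $z^2/(1-2z)$ on $[0,1/2)$ gives $\Gamma\ge1/(K-2)$. The guarantee is therefore at least $1/(K-1)$. □

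### C.3 Proof of Theorem 7

Successive sampling proposes the first $n$ distinct tokens in an IID stream from $q$. If the support is smaller than $n$, it proposes the whole support, padded with repeats.

**Step 1: reduce to coupon collecting.** Fix $S$ with $t>0$. If fewer than $n$ support tokens lie outside $S$, the miss probability is zero. Otherwise it equals $\mathbb E(1-t)^L$, where $L$ is the number of draws from $q(\cdot\mid S^c)$ needed to see $n$ distinct tokens.

Among laws on $K$ points, the uniform law makes $L$ stochastically smallest. To see this, fix a number of draws and a pair of tokens. Condition on which draws land in the pair and on the values of all other draws. If $j\ge1$ draws land there, both tokens appear with probability $1-u^j-(1-u)^j$, where $u$ is the first token's share. This is largest at $u=1/2$. Repeatedly averaging the largest and smallest probabilities converges to the uniform law, which proves the claim.

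**Step 2: evaluate the uniform case.** There, $L$ is a sum of independent geometric variables with success probabilities $1-j/K$ for $0\le j<n$. With $\beta=(n-1)/(2K)$,

$$m_{\mathcal Q}(S)\le\prod_{j=0}^{n-1}\frac{1-t}{1+tj/(K-j)}\le\frac{b(s)}{1+\beta s}.$$

Thus $b(s)-m_{\mathcal Q}(S)\ge\frac\beta{1+\beta}\min(1,s)\,b(s)$. Lemma 1 gives the guarantee $\beta/(1+\beta)=(n-1)/(2K+n-1)$.

**Step 3: match the bounds.** Suppose $n/K\to0$. The lower bound $(1-o(1))\,n/(2K)$ follows from Theorem 6 when $n\le\sqrt K$ and from Step 2 when $n>\sqrt K$.

For the upper bound, take $q$ uniform. Then $\theta\equiv1/n$, $A=0$, and $\Lambda=n/(2K)$. Appendix A.2 uses the slot marginals only to prove (8). Here (8) holds for every blind law, since any pool is missed with probability at least $(1-1/n)^n$. Hence $\eta^{\rm free}(K,n)\le\Lambda+O(\Lambda^{4/3})$. □
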